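# Sharp storage capacity of linear associative memories with structured output embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The known sharp thresholds for linear associative memories concern independent isotropic output embeddings. We treat structured ones. The memory maps $p$ independent Gaussian inputs in $\mathbb R^d$ to targets in a vocabulary of $M$ vectors in $\mathbb R^m$, where $m$ may be as large as $d$ or larger. For every vocabulary and all convex Lipschitz losses, we prove a variational formula for the optimal norm-constrained training loss. Its error vanishes when $dm/p$ and $\log(Mp)$ are $o(d^{1/32})$.

In the regime $m=d^{1+o(1)}$, $p=d^{2+o(1)}$, $\log M\le d^{o(1)}$, and under a separation condition and a moment condition on the vocabulary, the formula gives the sharp threshold for storing all facts with any margin of size $d^{o(1)}$. For shared vocabularies that also satisfy an isotropy condition, the zero-margin threshold is a sum of statistical dimensions. For a random vocabulary of concepts with binary attributes, we compute the critical load explicitly. It exceeds the unstructured value $1/2$ whenever the attributes carry a positive fraction of the information. The proofs rest on a replacement lemma for convex functions, which requires no concentration of the overlap matrix.

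## 1 Introduction

Language models store a number of facts roughly proportional to their number of weights (Allen-Zhu & Li, 2024). The simplest model of this ability is the linear associative memory (Cabannes et al., 2023; Nichani et al., 2024). A matrix $W$ receives an input $e$ and answers with the word whose embedding $u$ maximises $u^\top We$.

Giorlandino, Goldt & Maillard (2026a;b) introduced a decoupled version, in which each fact has its own competitors. Using replicas, they predicted that a $d\times d$ matrix stores $p$ facts up to the load $p\log p/d^2=1/2$. Barnfield et al. (2026) proved this threshold for shared outputs, and also solved a convex listwise learning problem. Lee et al. (2026) treated rank constraints and overload.

All these results take the output embeddings to be independent Gaussian vectors. Real vocabularies contain synonyms, clusters and shared attributes, and Giorlandino et al. (2026a) close by proposing structured embeddings as a target for the decoupling approach. For general embeddings, Garcia et al. (2026) construct fact-storing MLPs, with guarantees up to factors that depend on the geometry.

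Sharp results are available when the output dimension $m$ is fixed. For $m=1$ they go back to Gardner (1988), and Gaussian comparison makes them rigorous (Gordon, 1988; Thrampoulidis et al., 2015). Statistical dimension governs such transitions (Amelunxen et al., 2014), including those for structured inputs (Chung et al., 2018). A fixed number of classes is treated by Loureiro et al. (2021) and Asgari et al. (2025). These methods do not directly reach $m\asymp d$. There the order parameter $WW^\top$ has about as many entries as $W$, and it does not concentrate in operator norm.

Here we prove a Gardner formula for an arbitrary vocabulary at extensive output dimension, keeping the inputs Gaussian. Theorem 1 determines the optimal value of any convex Lipschitz loss under a norm constraint, with no assumption on the geometry of the vocabulary. Theorems 2 and 3 derive sharp storage thresholds under the regularity conditions stated in section 3.2. Two corollaries show how structure changes the constant $1/2$.

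## 2 Storing associations with an arbitrary vocabulary: the memory problem and its one-fact variant

**Memory problem.** The inputs $e_1,\dots,e_p$ are independent $\mathcal N(0,I_d)$ vectors. The vocabulary $U$ is a set of $M$ vectors spanning $\mathbb R^m$, either deterministic or independent of the inputs. Fact $\mu$ has a target $v_\mu\in U$ and a nonempty set of competitors $\mathcal A_\mu\subset U\setminus\{v_\mu\}$. The vocabulary is *shared* if $\mathcal A_\mu=U\setminus\{v_\mu\}$ for all $\mu$. The decoupled problem corresponds to disjoint candidate sets.

Write $|\cdot|$ for the Euclidean norm. For a vector or matrix $W$ with $m$ rows, put
$$\|W\|_U=\max_{u\in U}|W^\top u|.$$
The constraint $\|W\|_U\le1$ bounds the weight vector of each word, as in Gardner's normalisation. Define
$$C_\mu(\kappa)=\{z\in\mathbb R^m:\ \langle v_\mu-u,z\rangle\ge\kappa\ \text{ for all }u\in\mathcal A_\mu\},\qquad C_\mu=C_\mu(0).$$
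A matrix $W\in\mathbb R^{m\times d}$ *stores the facts with margin* $\kappa>0$ if $\|W\|_U\le1$ and $We_\mu\in C_\mu(\kappa)$ for every $\mu$. It *recalls all facts* if every target strictly outscores its competitors.

A loss $\ell_\mu:\mathbb R^m\to\mathbb R$ is *admissible* if it is convex and 1-Lipschitz for $\|\cdot\|_U$. Cross-entropy and the multiclass hinge are admissible after division by 2. The optimal training loss is
$$\widehat{\mathcal R}=\min_{\|W\|_U\le1}\ \frac1p\sum_{\mu}\ell_\mu(We_\mu).\tag{1}$$

**One-fact problem.** Let $g\sim\mathcal N(0,I_m)$. For square-integrable maps $F_\mu:\mathbb R^m\to\mathbb R^m$, define the norm
$$[\![F]\!]=\Big\|\sum_\mu\mathbb E\,F_\mu(g)F_\mu(g)^\top\Big\|_{\rm op}^{1/2}.$$
With $A$ ranging over $m\times m$ matrices, set
$$\mathcal R=\inf\Big\{\frac1p\sum_\mu\mathbb E\,\ell_\mu\big(A(g+F_\mu(g))\big):\ \|A\|_U\le1,\ [\![F]\!]^2\le d\Big\},\tag{2}$$
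$$D(\kappa)=\inf\Big\{[\![F]\!]^2:\ \|A\|_U\le1,\ A(g+F_\mu(g))\in C_\mu(\kappa)\text{ a.s. for all }\mu\Big\}.\tag{3}$$

Each fact sees Gaussian cross-talk $Ag$ and chooses a correction to it. The facts interact only through $A$ and a budget of $d$ per output direction. For fixed $m$, a constraint of this form appears in Montanari & Zhou (2024). For $U=\{\pm1\}$, equation (3) is Gardner's expression $p\,\mathbb E(\kappa/2-g)_+^2$.

## 3 Storage capacity for structured output embeddings

### 3.1 The optimal loss

Put $\Gamma=\max\{dm/p,\ \log(3Mp)\}$. In the model of Giorlandino et al. at fixed load, $\Gamma=O(\log d)$.

**Theorem 1 (Gardner formula for every vocabulary).** *There is an absolute constant $C$ with the following property. If $d\ge C$ and $\Gamma\le d^{1/32}$, then for every vocabulary and all admissible losses,*
$$|\mathbb E\widehat{\mathcal R}-\mathcal R|\le C\,\Gamma d^{-1/32},\qquad \mathbb P\big(|\widehat{\mathcal R}-\mathbb E\widehat{\mathcal R}|\ge t\big)\le2e^{-pt^2/2}.$$

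This is an exact decoupling principle. However strongly the outputs correlate the constraints, the optimum is computed one fact at a time, subject to a common matrix budget.

### 3.2 Capacity thresholds

An average loss cannot detect a small overloaded group of facts. To treat perfect storage we exclude such groups.

We call a sequence of problems *regular* if $m=d^{1+o(1)}$, $p=d^{2+o(1)}$ and $\log M\le d^{o(1)}$, and if the following hold for some fixed $q>2$ and some $1\le\Lambda\le d^{o(1)}$:

- **Separation.** All words satisfy $|u|\le1$, and $\langle v_\mu-u,v_\mu\rangle\ge1/\Lambda$ for $u\in\mathcal A_\mu$.
- **Moments.** Every unit vector $x$ satisfies $p^{-1}\sum_\mu|\langle v_\mu,x\rangle|^q\le\Lambda m^{-q/2}$.

Storage is invariant under invertible linear maps of the vocabulary, so these conditions may be checked in any coordinates. They allow words with correlation $1-d^{-o(1)}$, and clusters of polynomial size.

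**Theorem 2 (Capacity at a given margin).** *Consider a regular sequence, a margin $\kappa>0$ with $|\log\kappa|=o(\log d)$, and a fixed $\varepsilon>0$. The probability that some $W$ stores all facts with margin $\kappa$ tends to one if $d\ge(1+\varepsilon)D(\kappa)$. It tends to zero if $d\le(1-\varepsilon)D(\kappa)$.*

Under an isotropy condition the threshold is explicit, and no margin is needed. Let $\Pi_\mu$ be the Euclidean projection onto $C_\mu$, and put
$$P_\mu=\Pi_\mu(g)-g,\qquad \delta_\mu=\mathbb E|P_\mu|^2,\qquad D=\frac1m\sum_\mu\delta_\mu .$$
Thus $\delta_\mu$ is the statistical dimension of $C_\mu^*=\operatorname{cone}\{v_\mu-u:u\in\mathcal A_\mu\}$. The matrices $\sum_\mu\mathbb EP_\mu P_\mu^\top$ and $-\sum_\mu\mathbb EP_\mu g^\top$ are symmetric, the second because $P_\mu$ is a gradient. Both have trace $mD$. We call the sequence *balanced* if both are within $o(D)$ of $DI$ in operator norm, in the coordinates used for regularity.

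By Schur's lemma, this holds whenever an irreducible group of isometries preserves a shared vocabulary and the multiset of targets.

**Theorem 3 (Capacity at zero margin).** *Consider a regular, balanced sequence with shared vocabulary, and fix $\varepsilon>0$. The probability that some $W$ recalls all facts tends to one if $\sum_\mu\delta_\mu\le(1-\varepsilon)dm$. It tends to zero if $\sum_\mu\delta_\mu\ge(1+\varepsilon)dm$.*

**Corollary 4 (Half a nat per weight).** *Under the assumptions of Theorem 3, all facts can be recalled with high probability if*
$$\sum_\mu\log\frac1{\mathbb P(g\in C_\mu)}\le\Big(\frac12-\varepsilon\Big)dm .$$
*If the $M$ decision cones have equal Gaussian measure, this condition reads $p\log M\le(\frac12-\varepsilon)dm$.*

Within that class, the unstructured constant $1/2$ is therefore a lower bound. The next example shows that structure can raise it.

Take $n$ independent uniformly random orthonormal frames $(c_i,b_{i1},\dots,b_{ir})$ in $\mathbb R^d$. Each word is a concept with $r$ binary attributes:
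$$u_{i,s}=c_i+\frac1{\log d}\sum_{l=1}^r s_lb_{il},\qquad i\in[n],\ s\in\{\pm1\}^r.\tag{4}$$
The vocabulary is shared and each word is the target of one fact, so $p=n2^r$.

**Corollary 5 (Concepts with attributes).** *Suppose $p\log p/d^2\to\alpha\in(0,\infty)$ and $r\log2/\log p\to\gamma\in[0,1/2)$. With high probability, recall of all facts is possible for $\alpha<\alpha_c(\gamma)$ and impossible for $\alpha>\alpha_c(\gamma)$, where*
$$\alpha_c(\gamma)=\Big(2(1-\gamma)+\frac{\gamma}{2\log2}\Big)^{-1}.$$

The case $r=0$ gives the known constant $1/2$, here for outputs on the sphere.

### 3.3 Insights into the proof

Split the input coordinates into $J$ blocks. By a Hebbian rule, each block can write a fraction $1/J$ of a prescribed correction $Z$, at the price of noise of size $J^{-1/2}$. This leaves a circularity: the right correction depends on the noise, and the noise depends on the correction. The following lemma shows that convexity removes it.

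Let $V$ be a finite-dimensional space with a seminorm $N$. Let $\mathcal C$ be the set of convex functions $V\to\mathbb R$ that are 1-Lipschitz for $N$. Let $X_0$ be a centred integrable random vector. Let $\mathcal X$ consist of the finite sums $\sum_i\theta_iX_i$ of independent copies of $X_0$, with $\sum_i\theta_i^2=1$.

Let $h_1,\dots,h_J:V\to(-\infty,\infty]$ be independent random convex functions. Assume that $\inf h_j$ and $\sup\{N(Y):h_j(Y)<\infty\}$ are integrable. Define the defect
$$\chi(Z)=\max_j\ \sup_{\Psi\in\mathcal C}\Big(\mathbb E\inf_Y\big[\Psi(Y-Z/J)+h_j(Y)\big]-\mathbb E\,\Psi(X_0/\sqrt J)\Big)_+ .\tag{5}$$
It measures how well a single block writes a correction that is fixed in advance.

**Lemma 1 (Replacement).** *For every $\mathcal L\in\mathcal C$,*
$$\mathbb E\inf_{Y_1,\dots,Y_J}\Big[\mathcal L\Big(\sum_jY_j\Big)+\sum_jh_j(Y_j)\Big]\le\sup_{X\in\mathcal X}\mathbb E\inf_Z\big[\mathcal L(X+Z)+J\chi(Z)\big]+3J^{-1/3}\sup_{X\in\mathcal X}\mathbb EN(X).$$

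On the right, the correction is chosen after the noise is seen. The proof exchanges one block at a time, in the spirit of Lindeberg's method and of spin-glass interpolation (Guerra & Toninelli, 2002). Each step uses only convexity.

Applied to blocks of coordinates, the lemma constructs weights (section B). Applied to blocks of facts, it constructs a dual certificate (section C). In both cases we must control $m\times m$ covariances. We do this by reducing each fact's response to $\exp(d^c)$ possible values, for a small $c$. Such a response is insensitive to the fluctuations of $WW^\top$ (Lemma 2).

## 4 Concluding perspectives

For Gaussian inputs, the geometry of the outputs enters the optimal loss only through the one-fact problem (2). For regular, balanced, shared vocabularies, each fact uses a number of weights equal to the statistical dimension of the cone of differences between its target and its competitors.

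Three limitations remain. The inputs are Gaussian. For a general regular vocabulary that is not balanced, Theorem 2 does not exclude solutions with polynomially small margin. Finally, the exponent $1/32$ is not optimised and gives no useful estimate at practical sizes.

## A Replacement and sampling

In sections A–C, $c$ and $C$ denote positive absolute constants. We use the following standard results.

- **Jensen.** Adding conditionally centred noise cannot decrease the expectation of a convex function.
- **Matrix Chernoff** (Tropp, 2012). Let independent positive semidefinite $m\times m$ matrices have norm at most $b$, with expectations summing to at most $aI$. For $0<t\le1$, their sum is at most $(1+t)aI$ except with probability $me^{-t^2a/(3b)}$.
- **Sudakov and dual Sudakov** (Ledoux & Talagrand, 1991). Suppose all words have $|u|\le1$, and let $0<t\le1$. Then $\operatorname{conv}(\pm U)$ splits into at most $e^{C\Gamma/t^2}$ cells of Euclidean diameter at most $t$. The Euclidean unit ball splits into as many cells of $\|\cdot\|_U$-diameter at most $t$.
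- **Transportation** (Talagrand, 1996). A law with relative entropy $K$ from the standard Gaussian can be coupled to it at mean squared distance at most $2K$.
- **Hypercontractivity.** If $f=\sum_jf_j$ is the Hermite decomposition by degree, then $\sum_jt^j\|f_j\|_2^2\le\|f\|_{1+t}^2$ for $0\le t\le1$.

### A.1 Proof of Lemma 1

The function $\chi$ is a supremum of convex functions, so it is convex. Put $\mathcal L_J=\mathcal L$ and define
$$\mathcal L_{n-1}(x)=\inf_Y[\mathcal L_n(x+Y)+h_n(Y)],\qquad \mathcal M_n(x)=\inf_Z[\mathcal L_n(x+nZ/J)+n\chi(Z)].$$
Taking $\Psi=N$ in (5) shows that $\chi(Z)-N(Z)/J$ is bounded below, so $\mathcal M_n$ is finite. Both $\mathcal L_n$ and $\mathcal M_n$ belong to $\mathcal C$, and they depend only on $h_{n+1},\dots,h_J$. We must bound $\mathbb E\mathcal L_0(0)$.

**One step.** Fix $n\ge2$ and vectors $x,x_1,Z_1$. For any $Y,Z_2$,
$$x+Y+\frac{n-1}JZ_2=\frac1n\Big(x_1+\frac nJZ_1\Big)+\frac{n-1}n\Big(x_2+\frac nJZ_2\Big),\qquad x_2=\frac{nx-x_1+n(Y-Z_1/J)}{n-1}.$$
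Apply the convexity of $\mathcal L_n$ and minimise over $Z_2$. This gives
$$\mathcal M_{n-1}(x)\le\frac1n\mathcal L_n\Big(x_1+\frac nJZ_1\Big)+\inf_Y[\Psi(Y-Z_1/J)+h_n(Y)],$$
where $\Psi(y)=\frac{n-1}n\mathcal M_n\big(\frac{nx-x_1+ny}{n-1}\big)$. The function $\Psi$ lies in $\mathcal C$ and is independent of $h_n$. Average over $h_n$, use (5), and minimise over $Z_1$:
$$\mathbb E_{h_n}\mathcal M_{n-1}(x)\le\frac1n\mathcal M_n(x_1)+\frac{n-1}n\,\mathbb E_{X_0}\mathcal M_n\Big(\frac{nx-x_1+nX_0/\sqrt J}{n-1}\Big).\tag{6}$$

**Iteration.** Set
$$\eta=J^{-1/3},\qquad a_n=\sqrt{(1+\eta)n/J},\qquad V_n=\sup_{X\in\mathcal X}\mathbb E\mathcal M_n(a_nX),$$
where $X$ is independent of the $h_j$. In (6) take $x=a_{n-1}X$ and $x_1=a_nX$. The last argument in (6) is a combination of $X$ and $X_0$. Its squared coefficients sum to at most $a_n^2$ exactly when
$$(1+\eta)\big(2n\sqrt{n(n-1)}-n^2\big)\ge n^2 .$$
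The second factor on the left is at least $n^2-2n$, so this holds for $n\ge2+2/\eta$. For such $n$, Jensen gives $V_{n-1}\le V_n$. With $n_0=\min\{J,\lceil2+2/\eta\rceil\}$, we obtain
$$\mathbb E\mathcal M_{n_0}(0)\le V_{n_0}\le V_J\le\sup_X\mathbb E\mathcal M_J(X)+\frac\eta2\sup_X\mathbb EN(X).$$

**The remaining blocks.** By (5),
$$\mathbb E_{h_n}\mathcal L_{n-1}(x)\le\mathbb E_{X_0}\mathcal L_n(x+Z/J+X_0/\sqrt J)+\chi(Z).$$
Condition on the $h_j$ with $j>n_0$. Apply this inequality for $n=1,\dots,n_0$ with the same $Z$, remove the noise by the Lipschitz property, and minimise over $Z$. Then
$$\mathbb E\mathcal L_0(0)\le\mathbb E\mathcal M_{n_0}(0)+\sqrt{n_0/J}\,\sup_X\mathbb EN(X).$$
Since $n_0\le5J^{1/3}$, the lemma follows. ∎

### A.2 Sampling through a Gaussian matrix

The next lemma is a Gaussian, second-moment counterpart of the sampling theorem of Klartag & Regev (2011), which also relies on hypercontractivity.

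**Lemma 2.** *Let $H$ be a standard Gaussian matrix with $m$ rows, and let $\omega$ be an independent symmetric random unit vector. Suppose the overlap $\xi$ of two independent copies of $\omega$ satisfies $\mathbb P(|\xi|>t)\le Ce^{-ckt^2}$. Let $\phi_1,\dots,\phi_n\ge0$ be functions on $\mathbb R^m$ that sum to one, and assume $K=\log(3n)\le\sqrt k$. Then*
$$\sum_i\mathbb E\big|\mathbb E[\phi_i(H\omega)\mid H]-\mathbb E\phi_i(g)\big|\le CK/\sqrt k.\tag{7}$$
*If $\omega$ is uniform on the sphere of $\mathbb R^k$, then also*
$$\sum_i\mathbb E\Big|\sqrt k\,\mathbb E[\phi_i(H\omega)\,\omega\mid H]-k^{-1/2}H^\top\mathbb E[\phi_i(g)g]\Big|\le CKk^{-1/4}.\tag{8}$$

*Proof.* Put $f=(\phi_i+1/n)/(\mathbb E\phi_i+1/n)$. Then $\mathbb Ef=1$ and $0\le f\le e^K$. The denominators sum to 2 over $i$, so it suffices to prove each bound for this single function.

Hypercontractivity gives $\sum_jt^j\|f_j\|_2^2\le e^{2Kt}$. For $t\le1/K$ we compare with the value at $1/K$. Thus, for all $t\in[0,1]$,
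$$\sum_{j\ge2}t^j\|f_j\|_2^2\le e^2(Kt)^2e^{2Kt}.$$
Given $\omega$ and $\omega'$, the vectors $H\omega$ and $H\omega'$ are standard Gaussians with correlation $\xi$.

In (7), the linear part of $f$ contributes nothing, by symmetry. The remainder has second moment $\mathbb E\sum_{j\ge2}\xi^j\|f_j\|_2^2\le CK^2/k$.

In (8), the constant part contributes nothing and the linear part gives the subtracted term. The remainder has second moment $k\,\mathbb E\sum_{j\ge2}\xi^{j+1}\|f_j\|_2^2\le CK^2/\sqrt k$. ∎

We use (7) through maximal coupling. Suppose a map $\Phi$ takes at most $n$ values. Conditionally on $H$, couple $\Phi(H\omega)$ with a variable that has exactly the law of $\Phi(g)$. Averaged over $H$, the two differ with probability at most $CK/\sqrt k$. We call this *resampling*.

## B Constructing the weights: the upper bound in Theorem 1

The optimum $\widehat{\mathcal R}$ is a $p^{-1/2}$-Lipschitz function of the inputs, which gives the concentration statement. In sections B and C we subtract constants so that $\ell_\mu(0)=0$, and we put
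$$\beta=d^{-1/32},\qquad J=\lceil\beta^{-3}\rceil .$$
Note that $\log m\le\Gamma\le1/\beta$.

Fix a feasible pair $(A,F)$ in (2). Replace $u$ by $A^\top u$ and $\ell_\mu$ by $\ell_\mu\circ A$. A solution $W$ of the new problem gives the solution $AW$ of the old one. We may therefore assume $A=I$ and $|u|\le1$. Spanning is not needed in this section.

Let $E\in\mathbb R^{p\times d}$ have rows $e_\mu$. Put $k=\lfloor d/J\rfloor\asymp\beta^{-29}$ and $d'=Jk\ge(1-\beta)d$. Let $E_1,\dots,E_J$ be disjoint blocks of $k$ columns of $E$. We apply Lemma 1 with these choices:

- $V=\mathbb R^{p\times m}$ and $N(X)=\max_\mu\|X_\mu\|_U$, where $X_\mu$ is row $\mu$.
- $h_j$ is zero on $\{E_jW_j^\top:\|W_j\|_U\le J^{-1/2}\}$ and infinite elsewhere.
- $X_0=E'H^\top/\sqrt k$, with independent standard Gaussian $E'\in\mathbb R^{p\times k}$ and $H\in\mathbb R^{m\times k}$.

Concatenating the $W_j$, and padding with zeros, gives a matrix with $\|W\|_U\le1$.

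Every $X\in\mathcal X$ has rows $X_\mu=Hx_\mu$, for a possibly wider standard Gaussian matrix $H$. The $x_\mu$ are i.i.d. centred Gaussian vectors whose covariance has trace one and norm at most $1/k$. Put $\omega_\mu=x_\mu/|x_\mu|$. Each $H\omega_\mu$ is standard Gaussian, and Bernstein's inequality gives the overlap hypothesis of Lemma 2. Moreover, $\mathbb E(|x_\mu|-1)^2\le C/k$ and $\mathbb EN(X)^2\le C\Gamma$.

### B.1 One block

Let $\mathcal B=\{Z:\ Z^\top Z\preceq d'I,\ \max_\mu|Z_\mu|\le1/\beta\}$, and fix $Z\in\mathcal B$. We can realise the Gaussian block as
$$E_j=ZH/\sqrt{d'}+SE',\qquad S=(I-ZZ^\top/d')^{1/2}.$$
The choice $W_j=H/\sqrt{d'}$ produces
$$Y=\frac ZJ+\frac ZJ\Big(\frac{HH^\top}k-I\Big)+\frac{SE'H^\top}{\sqrt{Jk}}.$$
Since $S^2\preceq I$, Jensen allows us to replace the last term by $X_0/\sqrt J$ inside a convex function. By Bernstein's inequality and a union bound, the middle term has $N$-size at most $C\beta^{-1}\sqrt{\Gamma/k}$ in $L^2$.

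To meet the norm constraint, multiply $W_j$ by $\theta=\min\{1,\sqrt k/\|H\|_U\}$. We have $\mathbb E(1-\theta)^2\le C\Gamma/k$, so this costs at most $C\Gamma/(\beta\sqrt k)$. Hence $J\chi(Z)\le C\Gamma\beta$ on $\mathcal B$. Lemma 1 now gives, for every $\mathcal L\in\mathcal C$,
$$\mathbb E\inf_{\|W\|_U\le1}\mathcal L(EW^\top)\le\sup_{X\in\mathcal X}\mathbb E\min_{Z\in\mathcal B}\mathcal L(X+Z)+C\Gamma\beta.\tag{9}$$

### B.2 Choosing the correction

Taking a trace in the budget gives $p^{-1}\sum_\mu\mathbb E|F_\mu|^2\le\Gamma$. Set $F_\mu$ to zero wherever its norm exceeds $1/\beta$. Partition the ball of radius $1/\beta$ into $\exp(C\Gamma\beta^{-4})$ cells of $\|\cdot\|_U$-diameter at most $\beta$. Let $\bar F_\mu$ be $(1-\beta)$ times the conditional mean of the truncated map given its cell. Comparing each of the three operations with the original map,
$$\frac1p\sum_\mu\mathbb E\|F_\mu-\bar F_\mu\|_U\le3\Gamma\beta,\qquad [\![\bar F]\!]^2\le(1-\beta)d'.$$

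Given $X\in\mathcal X$, obtain $Z_\mu$ by resampling $\bar F_\mu(H\omega_\mu)$, independently over $\mu$ given $H$. The rows $Z_\mu$ are then independent, with the laws of $\bar F_\mu(g)$. Matrix Chernoff gives $Z\in\mathcal B$ except with probability $me^{-c\beta^4d}$. On that event, set $Z=0$.

Resampling costs at most $C\Gamma\beta^{-5}/\sqrt k$ in expected loss. Replacing $X_\mu$ by $H\omega_\mu$ costs at most $C\sqrt{\Gamma/k}$. Thus
$$\frac1p\sum_\mu\mathbb E\ell_\mu(X_\mu+Z_\mu)\le\frac1p\sum_\mu\mathbb E\ell_\mu(g+F_\mu(g))+C\Gamma\beta.\tag{10}$$
Together, (9) and (10) give $\mathbb E\widehat{\mathcal R}\le\mathcal R+C\Gamma\beta$. ∎

## C Constructing a certificate: the lower bound in Theorem 1

The norm dual to $\|\cdot\|_U$ is
$$\|Y\|_*=\min\Big\{\sum_{u\in U}|y_u|:\ Y=\sum_{u\in U}u\,y_u^\top\Big\}.$$
In particular, if $Y$ is $m\times m$ and $H$ is standard Gaussian $m\times d$, then
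$$\mathbb E\|YH\|_*\le\sqrt d\,\|Y\|_* .\tag{11}$$
The convex conjugates $\ell_\mu^*$ are nonnegative, and infinite outside $\operatorname{conv}(\pm U)$.

**Proposition C.1.** *Assume the hypotheses of Theorem 1. For maps $\lambda_\mu:\mathbb R^m\to\operatorname{conv}(\pm U)$, evaluated at $g$, put*
$$T=\sum_\mu\mathbb E\lambda_\mu g^\top,\qquad R=\sum_\mu\mathbb E\lambda_\mu\lambda_\mu^\top,\qquad L^2=\frac1p\sum_\mu\mathbb E\,\ell_\mu^*(\lambda_\mu)^2 .$$
*If $L<\infty$, then every $m\times m$ matrix $B$ with $BB^\top\succeq R$ satisfies*
$$\mathbb E\widehat{\mathcal R}\ge-\frac1p\sum_\mu\mathbb E\ell_\mu^*(\lambda_\mu)-\frac1p\|T+\sqrt d\,B\|_*-C(\Gamma+L)\beta .$$

### C.1 Proof of Proposition C.1

The statement is invariant under changes of output coordinates. By John's theorem we may assume $|u|\le1$ and $\sum_uw_uuu^\top=I$, with nonnegative weights summing to $m$. Then $\|W\|_F\le\sqrt m\|W\|_U$, and so $\|Y\|_*\le\sqrt m\|Y\|_F$.

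Assign the facts independently and uniformly to batches $I_1,\dots,I_J$. We apply Lemma 1 conditionally on this partition, and then average over it. Take
$$V=\mathbb R^{m\times d},\qquad \mathcal L=N=\|\cdot\|_*/p,$$
$$h_j(Y)=\frac1p\inf\Big\{\sum_{\mu\in I_j}\big[\ell_\mu^*(y_\mu)-\mathbb E\ell_\mu^*(\lambda_\mu(g))\big]:\ Y=\sum_{\mu\in I_j}y_\mu e_\mu^\top\Big\}.$$
By Fenchel's inequality,
$$\widehat{\mathcal R}\ge-\frac1p\sum_\mu\mathbb E\ell_\mu^*(\lambda_\mu)-\inf_{Y_1,\dots,Y_J}\Big[N\Big(\sum_jY_j\Big)+\sum_jh_j(Y_j)\Big].\tag{12}$$
Let $X_0$ have independent centred Gaussian columns of covariance $\Sigma=(1+\beta)(R+J\beta^{-5}I)$. Every $X\in\mathcal X$ has this same law. Since $\operatorname{tr}R\le p$, we have $\mathbb EN(X_0)\le C\Gamma$.

**One batch.** For an independent standard Gaussian $H\in\mathbb R^{m\times d}$, we claim that
$$\mathbb E\,\chi(TH/\sqrt d)\le C(\Gamma+L)\beta^4.\tag{13}$$
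Given $H$, put $\omega_\mu=e_\mu/|e_\mu|$ and $y_\mu=\lambda_\mu(H\omega_\mu)$. In (5), use $Y=\sum_{\mu\in I_j}y_\mu e_\mu^\top$.

For any square-integrable $\phi$, the Hermite expansion bounds the variance of $\mathbb E[\phi(H\omega_\mu)\mid H]$ by $\mathbb E\xi^2\,\mathbb E\phi^2=\mathbb E\phi^2/d$. The cost $h_j(Y)$ therefore contributes at most $L/\sqrt d$ to (13).

Partition $\operatorname{conv}(\pm U)$ into at most $e^K$ cells of diameter at most $\beta^4$, where $K=C\Gamma\beta^{-8}$. Resample the cell of $y_\mu$, independently over $\mu$ and without using $|e_\mu|$. Let $\bar y_\mu$ be the conditional mean of $\lambda_\mu(g)$ on the resampled cell. Then
$$\mathbb E|y_\mu-\bar y_\mu|^2\le\beta^8+CK/\sqrt d\le C\Gamma\beta^8,\qquad \sum_\mu\mathbb E[\bar y_\mu\bar y_\mu^\top\mid H]\preceq R .$$

Given $H$, the resampled cell carries at most $K$ nats of information about $e_\mu$. Apply the transportation inequality conditionally on the cell. It gives standard Gaussian vectors $e'_\mu$, independent of each other, of $H$ and of the resampled cells, with $\mathbb E|e_\mu-e'_\mu|^2\le2K$. Hence
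$$\Delta_\mu:=y_\mu e_\mu^\top-\bar y_\mu e_\mu'^\top\qquad\text{satisfies}\qquad \mathbb E\|\Delta_\mu\|_F^2\le C\Gamma\beta^8d .$$

Write $\bar\Delta_\mu=\mathbb E[\Delta_\mu\mid H]=\mathbb E[y_\mu e_\mu^\top\mid H]$ and $T_\mu=\mathbb E\lambda_\mu g^\top$. With all sums over $I_j$,
$$Y-\frac{TH}{J\sqrt d}=\sum\bar y_\mu e_\mu'^\top+\sum(\Delta_\mu-\bar\Delta_\mu)+\sum\Big(\bar\Delta_\mu-\frac{T_\mu H}{\sqrt d}\Big)+\Big(\sum T_\mu-\frac TJ\Big)\frac H{\sqrt d}.$$
We treat the four terms in turn. For the second and third, as for the cost, our bounds sum over all facts, so they also cover the maximum over $j$.

1. Given the cells, the first term has independent Gaussian columns of covariance $\sum_{I_j}\bar y_\mu\bar y_\mu^\top$. Apply matrix Chernoff after conjugating by $(R/J+\beta^{-5}I)^{-1/2}$. This covariance is at most $\Sigma/J$ except with probability $me^{-\beta^{-3}/3}$, over the cells and the partition. Off that event, Jensen replaces the term by $X_0/\sqrt J$. On it, the conditional error is at most $\sqrt\Gamma$. These errors are negligible even after summing over $j$.

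2. The summands of the second term are conditionally independent and centred. Its contribution is at most
$$\frac{\sqrt m}p\Big(\sum_\mu\mathbb E\|\Delta_\mu\|_F^2\Big)^{1/2}\le C\Gamma\beta^4.$$

3. Write $\lambda_\mu$ as a convex combination of the $2M$ vectors $\pm u$, with measurable coefficients $\phi_i$. Use $\|ux^\top\|_*\le|x|$, the estimate $\mathbb E|e_\mu|=\sqrt d+O(d^{-1/2})$, and (8) with $k=d$. The third term contributes at most $C\Gamma d^{-1/4}$.

4. Bessel's inequality gives $\|T_\mu\|_F\le1$, so $\mathbb E\|\sum_{I_j}T_\mu-T/J\|_F^2\le p$. Summed over $j$, the last term contributes at most $J\sqrt{m/p}\le J\sqrt{\Gamma/d}$.

This proves (13).

**Conclusion.** The function $\mathcal M(x)=\inf_Z[N(x+Z)+J\chi(Z)]$ belongs to $\mathcal C$. We can write $X_0=\sqrt{1+\beta}\,(R^{1/2}H+\sqrt{J\beta^{-5}}H')$, with $H'$ an independent copy of $H$. The Lipschitz property and Jensen give
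$$\mathbb E\mathcal M(X_0)\le\mathbb E\mathcal M(R^{1/2}H)+C\Gamma\beta\le\mathbb E\mathcal M(BH)+C\Gamma\beta.$$
Choose $Z=TH/\sqrt d$. By (11) and (13),
$$\mathbb E\mathcal M(BH)\le\frac1p\|T+\sqrt dB\|_*+C(\Gamma+L)\beta .$$
Lemma 1 and (12) finish the proof. ∎

### C.2 The one-fact problem has no duality gap

Convolution approximates the losses uniformly by smooth admissible losses, so we may assume they are smooth. For $\eta>0$, minimise
$$\sum_\mu\mathbb E\ell_\mu\big(A(g+F_\mu)\big)-\eta\log|\det A|$$
over the feasible set of (2). The matrices range over a compact set and the maps over a weakly compact subset of $L^2$. The objective is lower semicontinuous because the losses are convex. A minimiser $(A,F)$ therefore exists, and $A$ is invertible.

Put $z_\mu=A(g+F_\mu)$ and $\lambda_\mu=\nabla\ell_\mu(z_\mu)$. Define $T$ and $R$ as in Proposition C.1, and let $S=(A^\top RA)^{1/2}$.

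By first-order optimality, $F$ minimises $\sum_\mu\mathbb E\langle A^\top\lambda_\mu,F'_\mu\rangle$ over $[\![F']\!]^2\le d$. This minimum is $-\sqrt d\operatorname{tr}S$. Moreover, $\sum_\mu\mathbb EA^\top\lambda_\mu F_\mu^\top=\sqrt d\,SO$ for some contraction $O$. The identity $\operatorname{tr}SO=-\operatorname{tr}S$ forces $SO=-S$.

The gradient of the objective in $A$ is consequently
$$T+\sqrt dB,\qquad B=-A^{-\top}\big(S+\eta d^{-1/2}I\big).$$
This matrix satisfies $BB^\top\succeq A^{-\top}S^2A^{-1}=R$. First-order optimality in $A$ gives
$$-\|T+\sqrt dB\|_*=\langle T+\sqrt dB,A\rangle=\sum_\mu\mathbb E\langle\lambda_\mu,z_\mu\rangle-\eta m.$$
Since $\ell_\mu^*(\lambda_\mu)=\langle\lambda_\mu,z_\mu\rangle-\ell_\mu(z_\mu)$, we obtain
$$-\sum_\mu\mathbb E\ell_\mu^*(\lambda_\mu)-\|T+\sqrt dB\|_*=\sum_\mu\mathbb E\ell_\mu(z_\mu)-\eta m\ge p\mathcal R-\eta m .$$
Finally, $\ell_\mu^*(\lambda_\mu)\le2\|z_\mu\|_U$, so $L^2\le C\Gamma$. Apply Proposition C.1 and let $\eta\to0$. This completes the proof of Theorem 1. ∎

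## D From optimal losses to storage thresholds

Throughout this section the sequence is regular, so $\Gamma=d^{o(1)}$. Constants $c>0$ may now depend on $q$. Define the hinge loss
$$t_\mu^\kappa(z)=\max_{u\in\mathcal A_\mu}\big(\kappa-\langle v_\mu-u,z\rangle\big)_+.$$
By separation, adding $\Lambda t\,v_\mu$ to $z$ raises each margin of fact $\mu$ by at least $t$.

By the moment condition, $\|\sum_\mu v_\mu v_\mu^\top\|_{\rm op}\le d^{1+o(1)}$. More generally, suppose weights $0\le w_\mu\le d^{o(1)}$ have average at most $d^{-a+o(1)}$. Hölder's inequality gives
$$\Big\|\sum_\mu w_\mu v_\mu v_\mu^\top\Big\|_{\rm op}\le d^{1-a(1-2/q)+o(1)}.\tag{14}$$

If $(A,F)$ is feasible in (3), then $A\,\mathbb EF_\mu\in C_\mu(\kappa)$ by convexity. Replacing $F$ by $F+\eta\,\mathbb EF$ shows that
$$D((1+\eta)\kappa)\le(1+\eta)^2D(\kappa).\tag{15}$$

### D.1 Proof of Theorem 2

**Storage.** We finish with a repair step on reserved coordinates, as in Barnfield et al. (2026). By (15), choose a fixed $\eta>0$ such that $d_1=\lfloor(1-\eta)d\rfloor$ exceeds $D(\kappa')$, where $\kappa'=(1+\eta)\kappa$.

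On the first $d_1$ coordinates, apply (9) to the 4-Lipschitz function
$$\mathcal L(X)=\frac1p\sum_\mu t_\mu^{\kappa'}(X_\mu)+d^{-1/32}\max_\mu t_\mu^{\kappa'}(X_\mu).$$
Take the correction $Z$ from (10), and set to zero every row that increases its own loss. This preserves membership in $\mathcal B$ and bounds the maximum by $\kappa'+2N(X)$.

By Markov's inequality, with high probability some $W_1$ with $\|W_1\|_U\le1$ has hinge losses $t_\mu$ of average at most $d^{-1/32+o(1)}$ and maximum at most $d^{o(1)}$. By (14),
$$\Lambda^2\Big\|\sum_\mu t_\mu^2v_\mu v_\mu^\top\Big\|_{\rm op}\le d^{1-c}.$$

Let $e'_\mu$ consist of the remaining $d_2\ge\eta d$ coordinates, which are independent of $W_1$ and the $t_\mu$. Set
$$W_2=\frac{2\Lambda}{d_2}\sum_\mu t_\mu v_\mu e_\mu'^\top .$$
With high probability $|e'_\mu|^2\ge d_2/2$ for every $\mu$, so term $\mu$ repairs fact $\mu$.

Each $W_2^\top u$ is an isotropic Gaussian vector of mean squared norm $O(d^{-c})$. The same holds with any one term omitted. Gaussian tails and a union bound show that $\|W_2\|_U$ and all cross-talk scores are at most $d^{-c/3}$, with high probability. After normalisation, $(W_1,W_2)$ has margin $(1-o(1))\kappa'\ge\kappa$.

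**Impossibility.** Suppose the storage probability stays bounded away from zero along a subsequence. Theorem 1, applied to the losses $t_\mu^\kappa/2$, gives a pair $(A,F)$ feasible in (2) with average expected hinge loss at most $d^{-1/32+o(1)}$.

Set $F_\mu$ to zero wherever it increases the loss. The resulting losses $t_\mu=t_\mu(g)$ are at most $\kappa+2\|Ag\|_U$. Since $(\mathbb Et_\mu^2)^2\le\mathbb Et_\mu\,\mathbb Et_\mu^3$, inequality (14) applies with $w_\mu=\mathbb Et_\mu^2$. It gives $[\![(\Lambda t_\mu v_\mu)_\mu]\!]^2\le d^{1-c}$.

Fix a small $\eta>0$ and put $\sigma=d^{-c/4}$. For an independent copy $g'$ of $g$, define
$$F'_\mu=\sigma^{-1}\Lambda\big[t_\mu+(2\sigma\|g'\|_U-\eta\kappa)_+\big]v_\mu .$$
The second term in brackets has superpolynomially small second moment, so $[\![F']\!]^2=o(d)$. Moreover,
$$A(g+F_\mu)+\sigma(g'+F'_\mu)\in C_\mu((1-\eta)\kappa).$$

Factor $(A,\sigma I)=A'O$, where $A'$ is square and $O$ has orthonormal rows. Then $\|A'\|_U^2\le1+\sigma^2$. Take conditional expectations given the standard Gaussian vector $O(g,g')$. This preserves the convex constraints and does not increase the budget.

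Hence $D((1-2\eta)\kappa)\le(1+o(1))d$. For small $\eta$, equation (15) contradicts $d\le(1-\varepsilon)D(\kappa)$. ∎

### D.2 Zero margin

**Proposition D.1.** *Consider a regular sequence with shared vocabulary, and fix $\varepsilon>0$.*

*(i) If $g+F_\mu(g)\in C_\mu$ for all $\mu$ and $[\![F]\!]^2\le(1-\varepsilon)d$, then with high probability some $W$ recalls all facts.*

*(ii) Suppose $G_\mu(g)\in C_\mu^*$ and $[\![G]\!]^2=d^{1+o(1)}$. If the least singular value of $\sum_\mu\mathbb EG_\mu g^\top$ is at least $(1+\varepsilon)\sqrt d\,[\![G]\!]$, then with high probability no $W$ recalls all facts.*

*Proof.* For (i), choose $\kappa=d^{-o(1)}$ so small that $\kappa^2\Lambda^2\|\sum_\mu v_\mu v_\mu^\top\|_{\rm op}=o(d)$. The maps $F_\mu+\kappa\Lambda v_\mu$, with $A=I$, give $D(\kappa)\le(1-\varepsilon/2)d$. Now apply Theorem 2.

For (ii), subtract the mean target from every word, and denote the translated words by $\tilde u\in\tilde U$. The cones are unchanged and $0\in\operatorname{conv}\tilde U$. The singular value assumption implies that $\tilde U$ spans $\mathbb R^m$. Put $b=d^{1/48}$ and $\eta=d^{-1/100}$, and define
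$$\ell_\mu(z)=\Lambda b\,t_\mu^0(z)-\eta\langle\tilde v_\mu,z\rangle,\qquad \lambda_\mu=-G_\mu1_{\{|G_\mu|\le b\}}-\eta\tilde v_\mu .$$
These losses are admissible for $\tilde U$ after division by $3\Lambda b$.

Write $G_\mu=\sum_ua_u(v_\mu-u)$ with $a_u\ge0$. Separation gives $\sum_ua_u\le\Lambda|G_\mu|$. Therefore $\lambda_\mu\in\partial\ell_\mu(0)$, and $\ell_\mu^*(\lambda_\mu)=0$.

Take $B=d^{-1/2}\sum_\mu\mathbb EG_\mu g^\top$. Since $[\![\lambda]\!]\le(1+o(1))[\![G]\!]$, we have $BB^\top\succeq R$. Only the truncated part of $G$ remains in $T+\sqrt dB$, so
$$\frac1p\|T+\sqrt dB\|_*\le\sup_{\|A\|_{\tilde U}\le1}\frac{2\Lambda}{p\sqrt b}\sum_\mu\mathbb E\big[|G_\mu|^{3/2}\|Ag\|_{\tilde U}\big]\le b^{-1/2}d^{o(1)}.$$
The last step uses Hölder's inequality and $p^{-1}\sum_\mu\mathbb E|G_\mu|^2\le d^{o(1)}$. Proposition C.1 and concentration now give, with high probability,
$$\widehat{\mathcal R}\ge-d^{-1/96+o(1)}.\tag{16}$$

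Suppose $W$ recalls all facts. Scale it so that $\|W\|_{\tilde U}=1$, and choose a word for which $x=W^\top\tilde u$ is a unit vector. Then
$$\langle\tilde v_\mu,We_\mu\rangle=\max_{\tilde u\in\tilde U}\langle\tilde u,We_\mu\rangle\ge\langle x,e_\mu\rangle_+.$$
By symmetrisation and contraction, $p^{-1}\sum_\mu\langle x,e_\mu\rangle_+=(2\pi)^{-1/2}+O_{\mathbb P}(\sqrt{d/p})$, uniformly over unit vectors $x$. Outside an event of vanishing probability, such a $W$ therefore gives $\widehat{\mathcal R}\le-\eta/3$. This contradicts (16). ∎

*Proof of Theorem 3.* Each $C_\mu$ lies in a half-space, and $g+2\Lambda\|g\|_Uv_\mu\in C_\mu$. Thus $1/2\le\delta_\mu\le d^{o(1)}$, and $D=d^{1+o(1)}$. Moreau's decomposition gives $P_\mu\in C_\mu^*$. Apply Proposition D.1 with $F=G=P$. ∎

*Proof of Corollary 4.* Apply the transportation inequality to the law of $g$ conditioned on $C_\mu$. It gives $\delta_\mu\le2\log(1/\mathbb P(g\in C_\mu))$. Theorem 3 then applies. ∎

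## E Concepts with attributes: proof of Corollary 5

Here $r=O(\log d)$, and $n\ge d^{q/2}$ for some fixed $q>2$. By concentration on the sphere, matrix Chernoff and Chevet's inequality, the following hold with high probability.

- Vectors in different frames have inner product at most $d^{-1/3}$ in absolute value.
- The mean $\bar c=n^{-1}\sum_ic_i$ satisfies $|\bar c|^2=o(1/d)$.
- We have $\sum_ic_ic_i^\top=(I+o(1))n/d$ and $\sup_{|x|=1}\sum_i|\langle c_i,x\rangle|^q=O(nd^{-q/2})$. The same holds for $(b_{il})_i$, uniformly in $l$.

Fix such frames. After rescaling the words to unit norm, the vocabulary is regular.

Let $\tau=\sqrt{2\log n}$ and $D_0=(\tau^2+r/2)\,p/d$. Then $D_0/d\to\alpha/\alpha_c(\gamma)$. For $\mu=(i,s)$, define
$$a_\mu=\sum_l\big(-s_l\langle b_{il},g\rangle\big)_+\,s_lb_{il},\qquad F^0_\mu=\tau c_i+a_\mu .$$
In $\sum_\mu\mathbb EF_\mu^0F_\mu^{0\top}$, the cross terms cancel on summing over $s$. Hence $[\![F^0]\!]^2=(1+o(1))D_0$.

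**Storage.** At $g+F_\mu^0+tc_i$, with $t\ge0$, the target weakly beats the words of its own concept. Its score is at least $\langle c_i,g\rangle+\tau+t$. A word of another concept has score at most
$$\max_j\langle c_j,g\rangle+\frac1{\log d}\max_j\sum_l|\langle b_{jl},g\rangle|+o(1)(\tau+t+|a_\mu|).$$
The excess of the first term over $\tau$ is $O(1)$ in $L^2$, and so is the second term. The least $t=t_\mu(g)\ge0$ that reaches $C_\mu$ therefore has $\mathbb Et_\mu^2=o(\tau^2)$, uniformly in $\mu$.

The corrected maps still have squared norm $(1+o(1))D_0$. Proposition D.1(i) applies when $\alpha<\alpha_c(\gamma)$.

**Impossibility.** Fix a small $\eta>0$ and put $\tau'=(1-\eta)\tau$. Define
$$w_j=\frac{1_{\{\langle c_j,g\rangle\ge\tau'\}}}{n\,\mathbb P(\langle c_j,g\rangle\ge\tau')},\qquad G_\mu=a_\mu+\tau\sum_jw_j(u_{i,s}-c_j).$$
Each $s_lb_{il}$ lies in $C_\mu^*$, and each $c_j$ is an average of words. Hence $G_\mu\in C_\mu^*$.

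The correlations between the $\langle c_j,g\rangle$ are $o(\tau^{-2})$. Thus $\mathbb Ew_jw_{j'}=(1+o(1))/n^2$ uniformly for $j\ne j'$, while $\mathbb Ew_j^2=o(1/n)$. The covariance matrix of $(w_j)$ therefore has norm $o(1/n)$, which implies
$$\mathbb E\Big(\sum_jw_j-1\Big)^2=o(1),\qquad \Big\|\mathbb E\Big(\sum_jw_jc_j\Big)\Big(\sum_jw_jc_j\Big)^\top\Big\|_{\rm op}=o(1/d).$$
We also have $\|\sum_{i,s}(u_{i,s}-c_i)(u_{i,s}-c_i)^\top\|_{\rm op}=o(p/d)$. Together these give $[\![G-F^0]\!]^2=o(D_0)$, so $[\![G]\!]^2=(1+o(1))D_0$.

Finally, $\mathbb Ew_jg=\tau''c_j/n$ with $\tau''=(1+o(1))\tau'$, and $-\mathbb Ea_\mu g^\top=\frac12\sum_lb_{il}b_{il}^\top$. Therefore
$$-\sum_\mu\mathbb EG_\mu g^\top=2^{r-1}\sum_{i,l}b_{il}b_{il}^\top+p\tau\tau''\Big(\frac1n\sum_jc_jc_j^\top-\bar c\bar c^\top\Big)\succeq(1-2\eta)D_0I .$$
If $\alpha>\alpha_c(\gamma)$ and $\eta$ is small enough, Proposition D.1(ii) applies. ∎
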